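# Continuous Recourse in Stochastic Nonlinear Programming: Decidability Thresholds and Implications

Claude

*Autonomous unpublished manuscript*

## Abstract

Kulkarni and Shanbhag call a first-stage decision feasible when it admits a recourse decision that is continuous in the scenario. We ask whether this property can be tested, for polynomial constraints with rational coefficients, $N$ recourse variables and $m$ random parameters ranging over a cube. There are two groups of results. The first is positive: the test is decidable if $m=1$ or $N=1$, and for all $m$ and $N$ the best feasibility margin attainable by continuous recourse is a semialgebraic function of the first-stage decision. The second shows that the test is undecidable whenever $m,N\ge2$, except possibly for $m=N=2$, which we leave open. With three random parameters, undecidability holds even if the recourse set is a rectangle with two discs removed, only the right-hand sides are random, and every scenario is strictly feasible. Consequences for decision rules, feasibility cuts and expected costs are discussed.

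## 1 Introduction

We consider the two-stage stochastic nonlinear program

$$\text{(SNLP)}\qquad \min_x\ f(x)+\mathbb E[\mathcal Q(x;\omega)],\qquad \mathcal Q(x;\omega)=\min_{y\in\mathbb R^N}\{h(y,\omega): g(x,\omega,y)\ge0\},$$

where $g(x,\omega,y)=a(x,\omega)+d(y,\omega)$ and $\omega$ is uniformly distributed on $\Upsilon=[0,1]^m$. All data are polynomials with rational coefficients, and no convexity is assumed. Equations and sign constraints are written as rows of $g$. First-stage constraints can be checked directly and are omitted.

Kulkarni and Shanbhag [12] draw recourse decisions from the space $Y$ of continuous maps $\Upsilon\to\mathbb R^N$. This choice yields a very mild nonlinear version of the W-condition of Walkup and Wets [19]: when the data are continuous, a map in $Y$ that is feasible almost surely is feasible in every scenario [12, Theorem 2.13]. They expect the restriction to $Y$ to be harmless for smooth data. Our question is whether an algorithm can tell if it is.

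**Definition 1.1 (Continuous recourse)** *A continuous recourse for $x$ is a map $y\in Y$ with $g(x,\omega,y(\omega))\ge0$ for all $\omega\in\Upsilon$. The set of $x$ that have one is denoted by $\mathcal C$. The problem $\mathrm{CR}(m,N)$ is to decide, given $g$ and a rational $x$, whether $x\in\mathcal C$.*

Our contributions are as follows.

**1. Feasibility under continuous recourse.**

- (i) $\mathrm{CR}(m,1)$ and $\mathrm{CR}(1,N)$ are decidable (Theorems 2.2 and 2.3).
- (ii) The largest uniform slack attainable by maps in $Y$ is a semialgebraic function of $x$. At a rational $x$, its value belongs to a computable finite list (Theorem 2.5).

**2. Undecidability.**

- (i) $\mathrm{CR}(3,2)$ and $\mathrm{CR}(2,3)$ are undecidable, even for fixed recourse and strictly feasible scenarios (Theorem 3.1). Together with the first contribution, this settles every pair $(m,N)$ except $(2,2)$.
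- (ii) On these instances, no computable function bounds the degree or Lipschitz constant needed by a feasible decision rule, and infeasibility has no complete system of checkable certificates (Corollary 4.1).
- (iii) If the recourse sets are uniformly bounded and connected, continuity can destroy feasibility but has no other effect on expected cost. Without connectedness, its cost cannot be approximated (Proposition 4.2).

For convex recourse sets, the existence of a continuous selection is characterized by finitely many rounds of a limiting operation; see Brown [5] and, for linear equations, Fefferman and Kollár [9]. The undecidability results for two-stage robust optimization in [17] involve integer variables, which we do not use.

The closest earlier work is topological. By the theorem of Novikov and Boone [4, 16], it is undecidable whether a loop in a finite complex bounds a disc. Čadek, Krčál, Matoušek, Vokřínek and Wagner [7] proved that the extension problem for maps from four-dimensional complexes to $S^2$ is undecidable. Franek and Krčál [10] carried this over to the robust solvability of equations. In our terms, their problem has one convex constraint and one hole, and it is decidable when the values lie in the plane.

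These arguments prescribe boundary values for a map into a fixed target, and they do not reach our dimensions. For a polyhedral target in $\mathbb R^2$, the extension problem is a system of equations in a free group, which is decidable [13]. For a polyhedral target in $\mathbb R^3$, filling a loop is a word problem in a 3-manifold group, which is solvable [1]. We use instead the fact that holes may appear and disappear as the scenario varies. This gives geometric realizations of two algebraic constructions: equations with abelian constraints [6, 8], and Mihailova's subgroup [15].

Section 2 contains the positive results and section 3 the undecidability theorem. Section 4 develops their implications, and section 5 concludes.

## 2 Feasibility under continuous recourse

For a fixed $x$, write $F(\omega)=\{y:g(x,\omega,y)\ge0\}$, and let $E\subseteq\Upsilon\times\mathbb R^N$ be the graph of $F$. The set $E$ is closed and semialgebraic. By a *section* of a subset of a product we mean a continuous right inverse of its projection to the first factor. Thus a continuous recourse is the same as a section of $E$.

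**Example 2.1** Take $m=N=1$ and the constraint $y^3-y=x+2\omega-1$. Every scenario is feasible for every $x$. Let $\kappa=2/(3\sqrt3)$, so that $\pm\kappa$ are the critical values of $y^3-y$. If $|x|\ge1-\kappa$, one outer branch of the cubic gives a continuous recourse. Otherwise a continuous recourse would be injective, hence monotone, and would traverse $[-1,1]$. This is impossible because $y^3-y$ is not monotone there. Hence $\mathcal C=\{x:|x|\ge1-\kappa\}$.

We use Tarski's decision procedure, cylindrical decomposition, triangulation and curve selection [2, 3]. We also use Hardt's theorem [3, Theorem 9.3.2], in the following form.

*Let $\pi:A\to B$ be continuous and semialgebraic, and let $A_1,\dots,A_s\subseteq A$ be semialgebraic. Then $B$ has a finite semialgebraic partition such that, for each member $P$, there is a semialgebraic homeomorphism $\pi^{-1}(P)\to P\times\Phi$ that commutes with the projections and takes each $A_j\cap\pi^{-1}(P)$ onto a product $P\times\Phi_j$.*

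For rational data, these objects exist with real algebraic coefficients, and their correctness is a first-order statement. They can therefore be found by exhaustive search. Connected components of semialgebraic sets are also computable [2].

### 2.1 One recourse variable or one random parameter

**Theorem 2.2** *$\mathrm{CR}(m,1)$ is decidable for every $m$.*

**Proof.** Compute a cylindrical decomposition adapted to $E$ and $\Upsilon\times\mathbb R$, with $y$ as the last coordinate. Over each cell $\sigma\subseteq\Upsilon$, group the cells contained in $E$ into maximal consecutive runs. Two runs are separated by the graph of a continuous function on $\sigma$ that misses $E$. Since $\sigma$ is connected, a continuous recourse stays in a single run over $\sigma$.

There are finitely many ways to choose one run over each cell. Each choice assigns to $\omega$ a nonempty closed interval with semialgebraic endpoints $l(\omega)\le u(\omega)$, possibly infinite. Put $l_R=\max(l,-R)$ and $u_R=\min(u,R)$. We claim that these intervals have a continuous selection if and only if, for some $R>0$,

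$$\limsup_{\omega'\to\omega}l_R(\omega')\le\liminf_{\omega'\to\omega}u_R(\omega')\qquad\forall\omega\in\Upsilon,\tag{1}$$

where $\omega'=\omega$ is allowed in the limits.

Necessity follows by taking $R>\max|y|$. Conversely, under (1) both sides are bounded, the left side is upper semicontinuous, and the right side is lower semicontinuous. Hahn's insertion theorem [11] places a continuous function between any two such functions. Finally, the existence of $R$ satisfying (1) is a first-order statement, so it is decidable. ■

**Theorem 2.3** *$\mathrm{CR}(1,N)$ is decidable for every $N$.*

**Proof.** By Hardt's theorem, compute $0=t_0<\dots<t_r=1$ such that $E$ is trivial over each $J_j=(t_{j-1},t_j)$. Consider the following decidable condition: there are points $y_0,\dots,y_r$ and components $C_j$ of $E\cap(J_j\times\mathbb R^N)$ such that $(t_{j-1},y_{j-1})$ and $(t_j,y_j)$ lie in the closure of $C_j$. The condition is clearly necessary.

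Suppose that it holds. Curve selection gives a semialgebraic arc in $C_j$ tending to $(t_j,y_j)$. Near that end, its first coordinate is strictly monotone, so the arc is the graph of a continuous function on some $[t_j-\epsilon,t_j]$. The same applies at $t_{j-1}$. In the trivialization, $C_j$ is the product of $J_j$ with a path-connected set, so the two graphs can be joined by a section of $C_j$. The resulting maps agree at the points $t_j$, and $E$ is closed. Hence they form a continuous recourse. ■

### 2.2 The feasibility margin

Define

$$\mathcal M(x)=\sup_{y\in Y}\ \min_{\omega\in\Upsilon}\ \min_i\ g_i(x,\omega,y(\omega))\in\mathbb R\cup\{+\infty\}.$$

Then $\mathcal M(x)>0$ implies $x\in\mathcal C$, and $\mathcal M(x)<0$ implies $x\notin\mathcal C$.

One might try to prove that $\mathcal M$ is semialgebraic by trivializing the projections $E\to\Upsilon$ in $x$. However, a family of polynomial maps can have infinitely many topological types [18]. The next lemma avoids this difficulty by replacing sections with maps that only respect simplices.

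**Lemma 2.4** *Let $T$ be a finite simplicial complex. Let $V\subseteq|T|\times\mathbb R^N$ be relatively open and trivial over each open simplex. For a closed simplex $\sigma$, put $V_\sigma=V\cap(\sigma\times\mathbb R^N)$. Then $V$ has a section if and only if there is a continuous $G:|T|\to V$ with $G(\sigma)\subseteq V_\sigma$ for all $\sigma$.*

**Proof.** Only sufficiency needs proof. We deform $G$ into a section one simplex at a time, in order of dimension. At vertices there is nothing to do. Suppose that $G$ is a section on the simplices preceding $\sigma$, and write $G|_\sigma=(b,y)$. Then $b:\sigma\to\sigma$ is the identity on $\partial\sigma$.

By compactness and openness, there is $\delta>0$ such that moving $b(s)$ within $\sigma$ by less than $\delta$ keeps $(b(s),y(s))$ in $V$. Let $o$ be the barycenter of $\sigma$. Let $\phi:\sigma\to[0,1]$ be continuous, equal to one near $\partial\sigma$, and zero where $\|b(s)-s\|\ge\delta/2$. For small $\eta>0$, the map

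$$b'(s)=\phi(s)s+(1-\phi(s))\big((1-\eta)b(s)+\eta o\big)$$

is within $\delta$ of $b$. It is the identity near $\partial\sigma$, and it maps the interior $\sigma^\circ$ into itself. Deform $b$ linearly to $b'$, keeping $y$ fixed.

In a trivialization $\sigma^\circ\times\Phi$ of $V$, the resulting map has the form $(b',e)$. Deform $b'$ linearly to the identity, keeping $e$ fixed. This deformation is stationary near $\partial\sigma$ and ends in a section over $\sigma$.

Take the homotopy to be stationary on simplices that do not contain $\sigma$. Extend it over the simplices $\tau\supsetneq\sigma$ in order of dimension, using a retraction of $\tau\times[0,1]$ onto $(\tau\times\{0\})\cup(\partial\tau\times[0,1])$. Its values on $\tau$ stay in $V_\tau$, so the induction continues. ■

**Theorem 2.5** *Given $g$, one can compute a finite semialgebraic partition of the $(x,t)$-space such that $\{(x,t):\mathcal M(x)>t\}$ is a union of some of its members. In particular, $\mathcal M$ is semialgebraic. For rational $x$, one can compute a finite set of real algebraic numbers that contains $\mathcal M(x)$ unless $\mathcal M(x)=+\infty$.*

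**Proof.** Put $\xi=(x,t)$ and $U_\xi=\{(\omega,y):g_i(x,\omega,y)>t\ \forall i\}$. Since $\Upsilon$ is compact, $\mathcal M(x)>t$ if and only if $U_\xi$ has a section. We apply Hardt's theorem three times.

First, partition the $(\xi,\omega)$-space into sets $S_j$ over which the family $U$ is trivial.

Second, trivialize the projection $(\xi,\omega)\mapsto\xi$ compatibly with the $S_j$, and triangulate one fiber over each member $P$ of the resulting partition. This gives a complex $T$ and a semialgebraic family of homeomorphisms $\psi_\xi:|T|\to\Upsilon$, $\xi\in P$, each taking every open simplex into a slice of a single $S_j$. The sets

$$V_\xi=\{(s,y):(\psi_\xi(s),y)\in U_\xi\}$$

therefore satisfy the hypotheses of Lemma 2.4.

Third, trivialize the family $V_\xi$ over a partition of $P$, compatibly with the subsets $(V_\xi)_\sigma$. If $\xi$ and $\xi'$ lie in the same member, a homeomorphism $V_\xi\to V_{\xi'}$ preserves these subsets. The criterion of Lemma 2.4 thus holds at both points or at neither.

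For the last assertion, restrict the partition to the line $\{x\}\times\mathbb R$. A finite $\mathcal M(x)$ is an endpoint of one of the resulting intervals. ■

The theorem does not say which members of the partition to take. We show next that no algorithm can do so.

## 3 Undecidability of continuous recourse

This section concerns recourse sets that are boxes with round holes:

$$\text{(HR)}\qquad l(\omega)\le y\le u(\omega),\qquad \|y-p_i\|^2\ge r_i(\omega),\quad i=1,\dots,k.$$

The norm is Euclidean, the centers $p_i$ are fixed, and $l,u,r_i$ are rational polynomials. There is no first-stage variable, and $\mathcal M$ denotes the margin of these $2N+k$ constraints. The system has fixed recourse and satisfies the W-condition of [12, Definition 2.11]. A translation of $y$ makes a sign constraint $y\ge0$ redundant.

**Theorem 3.1** *Consider either of the following settings:*

- *(a) $m=3$, $N=2$, $k=2$, with $p_1=(10,0)$ and $p_2=(-10,0)$;*
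- *(b) $m=2$, $N=3$, with a suitable fixed list of centers.*

*There is a computable sequence of instances of (HR) with the following properties. Every scenario of every instance has a point satisfying all constraints with slack at least $1/8$. Every instance has $\mathcal M\ge1/8$ or $\mathcal M\le-1/8$. No algorithm decides which alternative holds.*

*Consequently, $\mathrm{CR}(m,N)$ is undecidable whenever $m,N\ge2$ and $(m,N)\ne(2,2)$.*

The last assertion follows from the others by adding unused parameters and variables. The degrees of $l,u,r_i$ must be unbounded along the sequence. Otherwise we could regard their coefficients as first-stage variables, and Theorem 2.5 would give a semialgebraic description of the instances with $\mathcal M>0$.

### 3.1 From patterns to polynomial data

**Definition 3.2** *A pattern consists of a positive integer $L$, points $p_1,\dots,p_k\in\mathbb Z^N$, compact rational polyhedra $\Pi,K_1,\dots,K_k\subseteq\Upsilon$, and a rational piecewise linear map $c:\Pi\to[-L,L]^N$. We require that $\|p_i\|\ge3$, and that $\|c-p_i\|\ge3$ on $\Pi\cap K_i$.*

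*Let $G:\Upsilon\to\mathbb R^N$ be continuous with $G=c$ on $\Pi$. It is a **strong solution** if its values lie in $[-L,L]^N$ and $\|G-p_i\|\ge3$ on $K_i$ for each $i$. It is a **weak solution** if its values lie in $[-L-1,L+1]^N$ and $\|G-p_i\|\ge1$ on $K_i$ for each $i$.*

Here a polyhedron is a finite union of simplices. The $i$th hole is active on $K_i$, and the decision is prescribed on $\Pi$.

**Lemma 3.3** *Let $N\le3$. From a pattern one can compute an instance of (HR), with the same centers, such that:*

1. *every scenario has a point with slack at least $1/8$;*
2. *if the pattern has a strong solution, then $\mathcal M\ge1/8$;*
3. *if $\mathcal M>-1/8$, then the pattern has a weak solution.*

**Proof.** Extend $c$ to a rational piecewise linear map $\Upsilon\to[-L,L]^N$. Choose a rational triangulation of $\Upsilon$ in which $\Pi$ and the $K_i$ are full subcomplexes, and on each simplex of which every coordinate of $c$ varies by at most $1/4$. Repeated barycentric subdivision achieves both requirements.

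Let $(t_v)$ be the barycentric coordinates of $\omega$, and put $\epsilon=1/(m+2)$. Some $t_v$ exceeds $\epsilon$. We may therefore define $\rho(\omega)$ as the point whose barycentric coordinates are proportional to $\max(t_v-\epsilon,0)$. The map $\rho$ is continuous and preserves each closed simplex. For a full subcomplex $K$, put

$$\theta_K(\omega)=\max\Big(0,\ 1-\epsilon^{-1}\sum_{v\notin K}t_v\Big).$$

Then $\theta_K=1$ on $K$, and $\theta_K(\omega)>0$ implies $\rho(\omega)\in K$. Define

$$u_j^0=\theta_\Pi c_j+(1-\theta_\Pi)L+\tfrac12,\qquad l_j^0=\theta_\Pi c_j-(1-\theta_\Pi)L-\tfrac12,\qquad r_i^0=9\theta_{K_i}-1.$$

These functions have computable Lipschitz constants. Bernstein approximation gives rational polynomials $u_j,l_j,r_i$ within $1/8$ of them on $\Upsilon$.

Let $G$ be a strong solution, and put $y=G\circ\rho$. We always have $|y_j|\le L$. Where $\theta_\Pi>0$, we also have $y=c\circ\rho$, so $|y_j-c_j|\le1/4$. Hence

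$$l_j^0+\tfrac14\le y_j\le u_j^0-\tfrac14.$$

Where $\theta_{K_i}>0$, we have $\|y-p_i\|^2\ge9\ge r_i^0+1$. Elsewhere $r_i^0=-1$. Thus $y$ has slack at least $1/8$ for the polynomial data, which proves (2).

This calculation does not use continuity. Applying it to the map that equals $c$ on $\Pi$ and $0$ elsewhere proves (1).

Now let $\mathcal M>-1/8$. Some $y\in Y$ violates the constraints with data $l^0,u^0,r^0$ by at most $1/4$. Its values lie in $[-L-1,L+1]^N$, and it satisfies

$$\|y-c\|\le\tfrac34\sqrt3<\tfrac32\ \text{ on }\Pi,\qquad \|y-p_i\|>1\ \text{ on }K_i.$$

Choose a neighborhood $W$ of $\Pi$ on which $\|y-c\|<3/2$, and such that $\|c-p_i\|>5/2$ on $W\cap K_i$ for every $i$. Let $\phi:\Upsilon\to[0,1]$ be continuous, equal to one on $\Pi$ and zero outside $W$. The map $G=(1-\phi)y+\phi c$ is within $3/2$ of $c$ on $W$, and it equals $y$ outside $W$. It is therefore a weak solution. ■

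It remains to encode an undecidable problem by patterns, so that positive instances have strong solutions and negative instances have no weak ones.

### 3.2 Two recourse variables

Let $\mathbb F$ be the free group on $\alpha,\beta$, and let $\deg_\alpha,\deg_\beta:\mathbb F\to\mathbb Z$ be the exponent sums. A *system* is a finite list of conditions

$$W=1,\qquad \deg_\alpha W=0,\qquad\text{or}\qquad \deg_\beta W=0,$$

where each $W$ is a nonempty word in $\alpha$, $\beta$, unknowns $w_1,\dots,w_n\in\mathbb F$, and their inverses.

The next lemma belongs to a line of results due to Büchi and Senger [6] for monoids and to Ciobanu and Garreta [8] for groups. We include the short argument.

**Lemma 3.4** *Solvability of systems is undecidable.*

**Proof.** By Matiyasevich's theorem [14], solvability over $\mathbb Z$ of finite lists of equations $z=1$, $z+z'=z''$ and $zz'=z''$ is undecidable. In a free group, the centralizer of a member of a basis is generated by that member. We may thus represent an integer $z$ by an unknown $w$ with $[w,\alpha]=1$, so that $w=\alpha^z$. The first two kinds of equation become $w=\alpha$ and $ww'=w''$.

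For $zz'=z''$, introduce unknowns $s,t$ and impose

$$[s,\alpha\beta]=1,\qquad [t,w\beta]=1,\qquad \deg_\alpha(sw'^{-1})=\deg_\beta(ts^{-1})=\deg_\alpha(tw''^{-1})=0.$$

Both $\alpha\beta$ and $\alpha^z\beta$ belong to bases of $\mathbb F$. The first two conditions therefore say that $s=(\alpha\beta)^i$ and $t=(\alpha^z\beta)^j$ for some integers $i,j$. The others say that $i=z'$, $j=i$ and $jz=z''$. ■

**Proof of Theorem 3.1(a).** Put $L=20$. Identify $\alpha$ and $\beta$ with the boundaries of $[0,20]\times[-10,10]$ and $[-20,0]\times[-10,10]$, viewed as loops at the origin. Then $\mathbb F=\pi_1(\mathbb R^2\setminus\{p_1,p_2\})$. Filling in $p_2$ induces $\deg_\alpha$, and filling in $p_1$ induces $\deg_\beta$.

*Construction.* Given a system, take an oriented segment $e_j$ for each unknown $w_j$. For each condition, take a disc and divide its boundary into one arc for each letter of $W$, in order, with a *spacer* arc between cyclically consecutive letters. Glue the arc of each letter $w_j^{\pm1}$ to $e_j$ with the corresponding orientation. Call the resulting complex $K$.

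Let $\Pi$ consist of the spacers, the arcs of the letters $\alpha^{\pm1},\beta^{\pm1}$, and the endpoints of the $e_j$. Let $c$ vanish on the spacers and endpoints, and let it trace the corresponding loop on each of the other arcs of $\Pi$.

Let $K_1$ be the union of all the $e_j$ and the discs of the conditions $W=1$ and $\deg_\alpha W=0$. Define $K_2$ in the same way, with $\deg_\beta$ in place of $\deg_\alpha$.

*Embedding.* The spacers allow $K$ to be embedded in $[0,1]^3$. Because the letter arcs of a disc are disjoint, we may regard the disc as a central disc with one band attached for each occurrence of an unknown. The free end of the band is the arc to be glued.

Place the segments $e_j$ and the central discs disjointly in the open cube. Along each $e_j$, attach one short rectangle for each occurrence of $w_j$, using distinct half-planes. Join the far edge of each rectangle to its central disc by a thin band that follows a polygonal arc. In three dimensions, these arcs can be chosen disjoint from each other and from the pieces already placed, except at their ends. A half twist corrects the orientation where necessary. The construction is effective with rational vertices, so we obtain a pattern.

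*A solution of the system gives a strong solution.* Set $G=c$ on $\Pi$. On $e_j$, let $G$ trace a product of the loops $\alpha^{\pm1},\beta^{\pm1}$ representing $w_j$. The boundary of each disc then represents the value of its word $W$. By the corresponding condition, this loop is null-homotopic in the plane minus the centers active on that disc.

The square $[-20,20]^2$, with open discs of radius $3$ about those centers removed, is a deformation retract of that punctured plane. We can therefore fill each disc with values in this smaller set. Tietze's theorem extends $G$ from $K$ to $\Upsilon$ with values in the square.

*A weak solution gives a solution of the system.* On $e_j\subseteq K_1\cap K_2$, a weak solution is a loop at the origin that misses both centers. Let $w_j\in\mathbb F$ be its class. Each disc supplies a null-homotopy of its word in the complement of $\{p_1,p_2\}$, $\{p_1\}$ or $\{p_2\}$, according to its type. These are exactly the three kinds of condition.

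Lemmas 3.3 and 3.4 complete the proof. ■

### 3.3 Two random parameters

The construction above uses the third parameter to route bands past one another. With two parameters, we use a third recourse variable to embed a graph that generates Mihailova's subgroup [15].

**Proof of Theorem 3.1(b).** Fix a finitely presented group $\Gamma=\langle x_1,\dots,x_n\mid R_1,\dots,R_s\rangle$ with unsolvable word problem [4, 16].

*Construction.* Take distinct vertical lines $A_1,\dots,A_n,B_1,\dots,B_n$ in $\mathbb R^3$ that miss the origin, and let $X$ be their complement. The group $\pi_1(X,0)$ is free on standard polygonal loops $\alpha_i$ about $A_i$ and $\beta_i$ about $B_i$. Filling in one family of lines kills the corresponding generators and leaves the others free.

By general position, $X$ contains an embedded wedge $Z$ of polygonal circles at the origin, whose circles $\zeta_i$ and $\eta_j$ represent

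$$\zeta_i=\alpha_i\beta_i,\qquad \eta_j=R_j(\alpha).$$

Choose all these objects rational. After scaling by a large integer, we may assume the following:

- the lines pass through integer points;
- they are at distance at least $10$ from each other, from $Z$ and from the loops $\alpha_i$;
- the $4$-neighborhood of $Z$ lies in a regular neighborhood of $Z$ contained in $X$.

Choose $L$ so that $[-L,L]^3$ contains the $10$-neighborhoods of $Z$, of the loops $\alpha_i$, and of the points where the lines meet the horizontal coordinate plane. Put $Q=[-L-1,L+1]^3$.

Divide $\Upsilon=[0,1]^2$ into closed left and right halves, which meet in the middle segment. The centers form three families of integer points of $Q$, listed with repetition if necessary:

- the points on the lines $A_i$, active on the left half;
- the points on the lines $B_i$, active on the right half;
- the points at distance at least $3$ from $Z$, active on the middle segment.

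These choices are made once and for all. Given a word $v$ in the generators of $\Gamma$, let $\Pi=\partial\Upsilon$. Let $c$ trace $v(\alpha)$ upward along the left side and vanish on the other three sides. This defines a pattern.

*If $v=1$ in $\Gamma$, there is a strong solution.* In the free group, write $v=\prod_q v_qR_{j_q}^{\pm1}v_q^{-1}$. Along the middle segment, oriented upward, let $G$ trace the loop

$$\prod_q v_q(\zeta)\,\eta_{j_q}^{\pm1}\,v_q(\zeta)^{-1}$$

in $Z$. This loop represents $v(\alpha)$ in the complement of the $A_i$, and it is trivial in the complement of the $B_i$.

The box $[-L,L]^3$, with open tubes of radius $3$ about either family of lines removed, is a deformation retract of the complement of that family. Hence $G$ extends over both halves with the required clearance.

*If there is a weak solution $G$, then $v=1$ in $\Gamma$.* Every point of $Q$ is within $\sqrt3/2<1$ of an integer point of $Q$. It follows that $G$ misses the $A_i$ on the left half and misses the $B_i$ on the right half. It also follows that $G$ stays within distance $4$ of $Z$ on the middle segment.

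The loop on the middle segment is therefore homotopic in $X$ to some word $W(\zeta,\eta)$. The right half gives $W(x,1)=1$ in the free group, and the left half gives $W(x,R(x))=v$ there. In $\Gamma$, we conclude that

$$v=W(x,R(x))=W(x,1)=1.$$

Lemma 3.3 completes the proof. ■

## 4 Implications

### 4.1 Decision rules and feasibility cuts

Every scenario in Theorem 3.1 is feasible, so an L-shaped method never generates a feasibility cut on these instances. The next result shows that no richer family of checkable certificates can always detect their infeasibility.

**Corollary 4.1** *Consider either sequence of Theorem 3.1.*

1. *Every feasible instance has a polynomial recourse rule. No computable function of the instance bounds the least degree of such a rule, or the least Lipschitz constant of a feasible rule.*
2. *The infeasible instances are not recursively enumerable.*

**Proof.** For a given $D$, Tarski's procedure decides whether some polynomial rule of degree at most $D$ violates every constraint by less than $1/8$. This test fails for all $D$ on infeasible instances. On feasible instances $\mathcal M\ge1/8$, so the Weierstrass theorem provides a feasible polynomial rule, and the test succeeds for large $D$.

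Thus the feasible instances are recursively enumerable, and (2) follows from undecidability. A computable bound on the degree would reduce the problem to a single test. So would a computable bound on the Lipschitz constant: feasible rules take values in a fixed box, and Bernstein approximation then gives a computable degree at which the test succeeds. ■

### 4.2 The cost of continuity

For $x\in\mathcal C$, let $\mathcal Q_c(x)$ be the infimum of $\mathbb E[h(y(\omega),\omega)]$ over continuous recourse decisions. The gain from allowing discontinuous decisions is $\mathcal Q_c(x)-\mathbb E[\mathcal Q(x;\omega)]$.

**Proposition 4.2** *Let $x\in\mathcal C$, and let the sets $F(\omega)$ lie in a common bounded set. If $F(\omega)$ is connected for almost every $\omega$, the gain is zero. Without connectedness, no algorithm distinguishes a gain of zero from a gain of one.*

**Proof.** Let $y^0$ be a continuous recourse. By Hardt's theorem, finitely many open sets cover $\Upsilon$ up to a null set, and $E$ is trivial over each of them. Each of the corresponding fibers $\Phi$ is compact and path-connected. The cost is continuous in the trivializations, and hence so is $\mathcal Q(x;\cdot)$ on these open sets.

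Given $\epsilon>0$, choose finitely many disjoint closed cubes inside the open sets, covering measure at least $1-\epsilon$. Take them so small that, on each cube, one point $e\in\Phi$ is $\epsilon$-optimal throughout. On such a cube, $y^0$ is a map into $\Phi$ and is homotopic to the constant $e$.

Use this homotopy in a thin collar to obtain a section that equals $y^0$ on the boundary of the cube and equals $e$ on the rest of the cube outside the collar. Keep $y^0$ outside the cubes. The resulting continuous recourse is $\epsilon$-optimal off a set of measure at most $2\epsilon$. Since $h$ is bounded on $E$, the gain is zero.

For the second assertion, start with an instance from Theorem 3.1. Add a variable $z$ with $z^2=z$, and take the cost to be $z$. Replace each constraint $g_i\ge0$ by $g_i+\Lambda z\ge0$, with $\Lambda$ so large that $(y,z)=(0,1)$ is always feasible. The optimal value in every scenario is zero. A continuous $z$ is constant, so $\mathcal Q_c$ is zero if the original instance has a continuous recourse, and one otherwise. ■

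### 4.3 Stochastic quadratic programs

Assumption 2.1 of [12] asks for a continuous *optimal* recourse. If the number of variables is unrestricted, the classical word-problem argument shows that this assumption cannot be tested even under linear constraints.

**Proposition 4.3** *Given a symmetric $0$–$1$ matrix $D$ and points $q_v\in\mathbb Q^2$, it is undecidable whether*

$$\min\Big\{y^TDy:\ \sum_v y_vq_v=\omega,\ \ \sum_v y_v=1,\ \ y\ge0\Big\}$$

*has an optimal solution that depends continuously on $\omega\in[0,1]^2$. This remains so when the optimal value is zero for every $\omega$.*

**Proof.** Let $P$ be a compact connected rational polyhedron with fundamental group $\Gamma$ as in section 3.3, and put $\Upsilon'=[1/3,2/3]^2$. Given a word, choose a rational piecewise linear map $c:\Upsilon\setminus\operatorname{int}\Upsilon'\to P$ whose restriction to $\partial\Upsilon'$ represents it. The polyhedron

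$$E'=(\Upsilon'\times P)\cup\operatorname{graph}(c)$$

has nonempty fibers over $\Upsilon$. Any section agrees with $c$ outside $\Upsilon'$, and by continuity also on $\partial\Upsilon'$. So a section exists exactly when the word is trivial in $\Gamma$.

Take the barycentric subdivision of a rational triangulation of $E'$. In it, pairwise adjacent vertices span a simplex. Let $q_v$ be the projection of the vertex $v$ to $\Upsilon$. Let $D_{vv'}=1$ exactly when $v$ and $v'$ are distinct and nonadjacent. The feasible vectors of cost zero are then precisely the barycentric coordinates of the points of $E'$ over $\omega$. Continuous optimal solutions thus correspond to sections of $E'$. ■

## 5 Summary and future directions

We have studied whether feasibility under continuous recourse can be tested for polynomial data on a cube. It can be tested with one random parameter or one recourse variable. It cannot be tested with three parameters and two variables, or with two parameters and three variables, even when every scenario is strictly feasible. The feasibility margin is nevertheless semialgebraic. At a rational decision it lies in a computable finite list, from which no algorithm can always select it.

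Two questions remain. The first is the decidability of $\mathrm{CR}(2,2)$. Each of our reductions uses a third dimension to avoid crossings, in the scenario space in one case and in the decision space in the other. The second is whether $\mathcal C$ itself is always semialgebraic. Theorem 2.5 leaves this open only on the set where $\mathcal M(x)=0$.
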